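# Online Fair Division of Mixed Manna: Polynomial Envy for Bounded Integer Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of indivisible mixed manna to $n\ge2$ agents with additive valuations. A deterministic rule assigns each item on arrival. The allocation must at all times be envy-free up to $\ell$ items (EF$\ell$), with $\ell$ independent of the number of items. Choi, Li, and Teh achieve $\ell=1$ for values in $\{-1,0,1\}$ and $\ell=\lceil k/2\rceil$ for $k$ item types. For integer values in $[-U,U]$ with $U\ge2$, the resulting bound is exponential in $n$. We show that a polynomial suffices. First, we give a rule with $\ell=O(n^8U^9\log^2(nU))$, without lookahead, buffers, or reassignment. Second, for every fixed $n$, the optimal $\ell$ for these values is $U^{2+o(1)}$. Third, $\lceil k/2\rceil$ is exactly the optimal guarantee for $k$ arbitrary types, for every $n\ge2$. Finally, keeping all bundles close in value to every agent requires an error of at least $2^{n-2}$, even for values in $\{1,2\}$. On this domain, online envy is therefore exponentially smaller than online discrepancy.

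## 1 Introduction

Fair division asks how to share items among agents who value them differently. With *mixed manna*, agents may disagree even on whether an item is a benefit or a burden. Indivisibility can make envy unavoidable, so one asks for *envy-freeness up to $\ell$ items* (EF$\ell$): any envy between two agents should disappear once $\ell$ suitable items are disregarded (Lipton et al., 2004; Aziz et al., 2022).

Donations, shifts, and service requests often have to be assigned as they appear, with no known last item. The relevant guarantee is then one that holds after every arrival and does not weaken with time. For general valuations, no deterministic online rule provides EF$\ell$ for any fixed $\ell$ (Benadè et al., 2018; Neoh and Teh, 2026).

Choi, Li, and Teh (2026) identify two settings in which such a guarantee is possible. With $k$ item types, a cyclic rule is EF$\lceil k/2\rceil$ after every arrival. When the agents' values agree after scaling, a greedy rule is EF1; this covers values in $\{-1,0,1\}$. They also consider integer values in $[-U,U]$, but only for deciding whether a known sequence can be allocated fairly.

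Suppose that agents rate each item on a five-point scale from $-2$ to $2$. Agreement after scaling fails, and the number of types is exponential in $n$. The cyclic rule does incur this cost. For $n\ge3$, if one item of each type in $\{1,2\}^n$ arrives, it gives $2^{n-1}$ items to agent 1 and none to agent 2. This leads to the following questions:

> *What does a bounded rating scale buy online? Must the guarantee jump from one item to exponentially many when the scale grows from three points to five? When is the number of item types the true obstacle?*

### 1.1 Our Results

All results concern deterministic online rules, additive valuations, and $n\ge2$ agents. Every guarantee holds after each arrival, for sequences of any length.

**Bounded integer values.** For integer values in $[-U,U]$, we give a rule that is EF$\ell$ with $\ell=O(n^8U^9\log^2(nU))$. Counting types gives $\lceil(2U+1)^n/2\rceil$. For fixed $n$, we show that the optimal $\ell$ is $U^{2+o(1)}$ as $U\to\infty$. Thus the correct exponent of $U$ is $2$ for any fixed number of agents.

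**Separated exchange rates.** Both upper bounds follow from one theorem. The *exchange rate* of an item between two agents is the ratio of their values for it. Suppose that the relevant values have magnitude in $[1,R]$, and that distinct exchange rates between the same two agents differ by a factor of at least $1+\delta$. Given $R$ and $\delta$, our rule achieves $\ell=O(n^8R^7\delta^{-1}\log^2(nR/\delta))$, however many types occur. The dependence on $\delta$ is optimal up to logarithmic factors, already for $R=2$.

**Limits of online rules.** For every $n\ge2$ and $k\ge1$, there are $k$ types of goods on which no rule improves on EF$\lceil k/2\rceil$. The same holds for chores. Hence the cyclic rule is exactly optimal as a function of $k$. We also show that, for values in $\{1,2\}$, no rule keeps all bundles within less than $2^{n-2}$ of one another in every agent's valuation. A rule with polynomial envy must therefore sometimes let an agent strongly prefer her own bundle to another.

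### 1.2 Related Work

**Temporal fair division.** He et al. (2019), Elkind et al. (2025), and Cookson et al. (2025) study fairness at every prefix of a known sequence. In that model, Chen (2026) obtains proportionality up to one item for goods and for chores. The closest work to ours is Choi et al. (2026), whose definitions we use. To our knowledge, their cyclic rule gave the best previous guarantee for integer values in $[-U,U]$, $U\ge2$, that is deterministic, fully online, and independent of the number of items.

**Online allocation with few values.** Wang and Wei (2026) show that three distinct values can rule out online EF1. For two values per agent, Amanatidis et al. (2025) obtain EF2 at every step by looking $n-1$ items ahead. For $q$ values per agent, Amanatidis et al. (2026) obtain EF1 at every step with a buffer of $(n-1)q$ items, where an item may wait arbitrarily long. Our guarantee permits more deletions, but every item is assigned immediately and no future item is seen.

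**Envy and discrepancy.** For $m$ goods with values in $[0,1]$, Benadè et al. (2018) achieve envy $\tilde O(\sqrt{m/n})$ and show that the exponent of $m$ is optimal. Halpern et al. (2025) note that envy and multicolor discrepancy grow at the same rate against an adaptive adversary, and they separate the two for i.i.d. values. Our separation is in the adaptive model and is measured in $n$.

**Techniques.** We use the exponential weights on pairs of agents of Benadè et al. (2018). Reading pairwise weights as a Markov chain is familiar from regret minimization (Hart and Mas-Colell, 2000). Lazy projection onto intervals is standard in online optimization (Lin et al., 2013), and Lemma A.3 is in the spirit of invariants for the carpool problem (Ajtai et al., 1998). Our lower bounds use the convexity argument of Bárány (1979) for balancing games, which Bárány and Lim (2025) extend to unbounded sets. Proposition 5.3 is essentially Bárány's theorem in our setting. We include direct proofs of everything we need from these works.

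## 2 Preliminaries

Let $N=[n]=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. Items arrive one at a time. Agent $i$ has value $v_i(o)\in\mathbb R$ for item $o$, and values are additive. Two items have the same *type* if they have the same value vector. An *online rule* is deterministic and assigns each item irrevocably. It uses only the items seen so far and parameters fixed in advance. In particular, it does not know how many items will arrive.

In an allocation $A=(A_1,\dots,A_n)$, the *envy* of $i$ toward $j$ is $e_{ij}:=v_i(A_j)-v_i(A_i)$.

**Definition 2.1 (EF$\ell$).** An allocation is *EF$\ell$* if, for all $i\ne j$, one can make $e_{ij}\le0$ by deleting at most $\ell$ items in total. Each deleted item must be an item of $A_i$ that $i$ values nonpositively or an item of $A_j$ that $i$ values nonnegatively.

The union of an EF$\ell$ allocation and an EF$\ell'$ allocation of disjoint item sets is EF$(\ell+\ell')$. Multiplying one agent's values by a positive number does not affect EF$\ell$.

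We associate with each item $o$ a set $P(o)\subseteq N$ and a sign $\sigma(o)$.

- If some agent values $o$ positively, then $P(o)$ is the set of such agents and $\sigma(o)=1$.
- If every agent values $o$ negatively, then $P(o)=N$ and $\sigma(o)=-1$.
- Otherwise, $o$ is *free*, $P(o)=\varnothing$, and $\sigma(o)=1$.

Let $d_i(o):=|v_i(o)|$ for $i\in P(o)$, and let $d_i(o):=0$ otherwise. An allocation is *admissible* if every free item belongs to an agent who values it at zero and every other item $o$ belongs to an agent in $P(o)$. Define the *truncated envy*
$$\bar e_{ij}:=\sum_{o\in A_j}\sigma(o)d_i(o)-\sum_{o\in A_i}\sigma(o)d_i(o).$$
We always have $v_i(o)\le\sigma(o)d_i(o)$. In an admissible allocation, equality holds when $i$ owns $o$. Hence $e_{ij}\le\bar e_{ij}$, and this remains true after any items are deleted.

## 3 Separated Exchange Rates

Under agreement after scaling, two agents have the same ratio $d_i(o)/d_j(o)$ on all items $o$ with $i,j\in P(o)$. We allow many ratios, provided that they are spaced apart and the values have bounded range.

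**Definition 3.1 (Separation).** Let $R\ge1$ and $0<\delta\le1$. A sequence of items is *$(R,\delta)$-separated* if the following conditions hold.

1. For every item $o$ and every $i\in P(o)$, we have $1\le d_i(o)\le R$.
2. For all items $o,o'$ and all $i,j\in P(o)\cap P(o')$, the *exchange rates* $d_i(o)/d_j(o)$ and $d_i(o')/d_j(o')$ are either equal or differ by a factor of at least $1+\delta$.

The rule has two parts. It first plans to share the current item equally within a set $S$ of agents. It then chooses one actual recipient in $S$.

**Choosing the set.** The rule keeps a weight $\lambda_{ij}>0$ for each ordered pair $i\ne j$. For a vector $d\ge0$ and a set $T\subseteq N$, let
$$\operatorname{out}(T):=\sum_{i\in T,\,j\notin T}\lambda_{ij}d_i,\qquad \operatorname{in}(T):=\sum_{i\notin T,\,j\in T}\lambda_{ij}d_i,\qquad \operatorname{cut}(T):=\operatorname{out}(T)+\operatorname{in}(T).$$
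Sharing the item within $T$ lowers the weighted truncated envy in proportion to $\sigma(\operatorname{out}(T)-\operatorname{in}(T))$. No set gives a decrease exactly when $d$ is stationary for the Markov chain with transition rates $\lambda_{ij}$. A stationary vector is unique up to scaling. Thus, however many types there are, the items that permit no progress at a given moment all agree after scaling.

**Choosing the recipient.** Let $w_j$ be agent $j$'s value for her actual bundle minus her value for her planned shares. The rule keeps $|w_j|$ bounded. If the exchange rate between $i$ and $j$ were a constant $\theta_{ij}$, then $i$ would value this error at $\theta_{ij}w_j$, which is also bounded. The rule therefore keeps a reference rate $\theta_{ij}$ and moves it as little as possible. Counters $z_{jj}$ control $|w_j|$, and counters $z_{ij}$ control the error caused by deviations from $\theta_{ij}$. Progress in the plan pays both for these deviations and for moving $\theta_{ij}$.

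We use the following constants, which we have not optimized:
$$\kappa:=\frac{\delta}{48},\quad \beta:=\frac1{4n^2},\quad C:=6nR^2,\quad \varepsilon:=\frac{\beta}{4RC},\quad \nu:=\frac{\varepsilon}{10},\quad \zeta:=\frac{\varepsilon^2\kappa}{40nR},$$
$$Z:=\frac1\nu\ln\!\big(n^2(2/\zeta)^{n^2}\big),\quad L:=R(Z+2),\quad \mu:=\frac{\beta}{2CL},\quad \eta:=\frac{\mu\kappa}{8R}.$$

---

**Algorithm 1: Online allocation with separated exchange rates**

Initially, $\lambda_{ij}=\theta_{ij}=1$ for $i\ne j$, and $w_j=z_{ij}=0$ for all $i,j\in N$. Give each free item to an agent who values it at zero, and change no variable. For any other item, with data $P,\sigma,d$, perform the following *step*.

1. Choose a nonempty $S\subseteq P$ that maximizes $\sigma(\operatorname{out}(S)-\operatorname{in}(S))-\kappa\operatorname{cut}(S)$. Let $\Gamma:=\sigma(\operatorname{out}(S)-\operatorname{in}(S))$.
2. For $i\ne j$, let $g_{ij}:=\min\{1,\Gamma/\lambda_{ij}\}$. Let $\hat g_{ij}:=g_{ij}$ if $g_{ij}\ge\kappa/R$, and $\hat g_{ij}:=0$ otherwise.
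3. For $j\in P$ and $i\ne j$, let $\rho_{ij}:=d_i/d_j$. Move $\theta_{ij}$ to the nearest point of $[\rho_{ij}-C\hat g_{ij},\,\rho_{ij}+C\hat g_{ij}]$.
4. Let $\chi_j:=1$ if $w_j\ge0$, and $\chi_j:=-1$ otherwise. Let $\alpha:=1/\sum_{j\in S}(1-\varepsilon\sigma\chi_j)$.
5. For each candidate $h\in S$, let $\xi_j(h):=\mathbf 1[j=h]-\alpha\mathbf 1[j\in S]$, and let
$$X_{jj}(h):=\frac{\chi_j\sigma d_j\,\xi_j(h)}{R},\qquad X_{ij}(h):=\frac{\sigma(d_i-\theta_{ij}d_j)\,\xi_j(h)}{RC}-2\varepsilon\alpha\hat g_{ij}\quad(i\ne j).$$
6. Give the item to an agent $h\in S$ who minimizes $\sum_{i,j\in N}\exp\big(\nu(z_{ij}+X_{ij}(h))\big)$.
7. For all $i,j\in N$, set $z_{ij}\gets\max\{0,z_{ij}+X_{ij}(h)\}$. For all $j\in N$, set $w_j\gets w_j+\sigma d_j\xi_j(h)$.
8. For $i\ne j$, let $u_{ij}:=\alpha\sigma d_i(\mathbf 1[j\in S]-\mathbf 1[i\in S])$, and set $\lambda_{ij}\gets\lambda_{ij}\exp\big(\eta(u_{ij}+\alpha\beta g_{ij})\big)$.

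---

Ties are broken in any fixed way. Each agent in $S$ has planned share $\alpha\in[1/(2n),2]$, and $u_{ij}$ is the planned change in truncated envy. The planned shares are only an accounting device and need not sum to one. Line 1 maximizes an additive set function minus a cut function. A step therefore needs one minimum-cut computation and polynomially many operations on real numbers, including exponentials.

A superscript $t$ refers to step $t$. The weights $\lambda^t$ are taken at the start of the step, whereas $\theta^t$, $w^t$, and $z^t$ are taken at its end. We write $\xi^t$ and $X^t$ for the values at the chosen recipient. Let
$$G_{ij}^m:=\sum_{t=1}^m\alpha^tg_{ij}^t.$$
The next three lemmas hold for every $(R,\delta)$-separated sequence and every number $m$ of steps. The first says that the plan builds a surplus proportional to $G^m_{ij}$.

**Lemma 3.2.** For all $i\ne j$, we have $\sum_{t=1}^mu_{ij}^t\le 2\eta^{-1}\ln n-\beta G_{ij}^m$.

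The second is where separation is used. A reference rate can move back and forth only if a large surplus is built in the meantime.

**Lemma 3.3.** For all $i\ne j$, we have $\theta^m_{ij}\in[0,R]$ and $\sum_{t=1}^m|\theta_{ij}^t-\theta_{ij}^{t-1}|\le R+C\mu G_{ij}^m$.

The third bounds the rounding errors.

**Lemma 3.4.** For all $i,j\in N$, we have $z^m_{ij}\le Z$ and $|w^m_j|\le L$.

When these estimates are added, the terms involving $G_{ij}^m$ cancel.

**Theorem 3.5.** Given $R$ and $\delta$, Algorithm 1 is online. On every $(R,\delta)$-separated sequence, after every arrival, its allocation is EF$\ell$ and every envy is at most $\ell$, where
$$\ell=O\big(n^8R^7\delta^{-1}\log^2(nR/\delta)\big).$$

## 4 Bounded Integer Values

Suppose that every value is an integer in $[-U,U]$. The quotient of two positive exchange rates is a quotient of two integers in $[U^2]$. If it exceeds $1$, it is at least $1+U^{-2}$. Every such sequence is therefore $(U,U^{-2})$-separated.

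When $n$ is small, it is better to group the items by the approximate magnitude of each agent's value and to run Algorithm 1 on each group with $R=2$.

**Theorem 4.1.** Let $U\ge1$ be given, and suppose that every value is an integer in $[-U,U]$. For each of the following bounds, some online rule is EF$\ell$ after every arrival:

1. $\ell=O\big(n^8U^9\log^2(nU)\big)$;
2. $\ell=O\big(n^8U^2(1+\log_2U)^n\log^2(nU)\big)$.

The second bound is $U^{2+o(1)}$ for fixed $n$. The next section shows that this exponent is optimal.

## 5 Limits of Online Rules

Our lower bounds count the exchange rates between a single pair of agents. They apply even if the rule knows the possible types in advance.

**Theorem 5.1.** Consider $k$ item types whose values are all positive integers or all negative integers. Let $a_r$ and $b_r$ be the magnitudes of the values of agents 1 and 2 for type $r$, and suppose that the ratios $a_r/b_r$ are distinct. If an online rule keeps every envy at most $E$ on every sequence of these types, then
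$$E\ge\frac12\sum_{r=1}^k\min\{a_r,b_r\}.$$

**Corollary 5.2.** Fix $n\ge2$. Suppose that an online rule is EF$\ell$ after every arrival on all sequences in one of the following classes. Then $\ell$ satisfies the stated bound, even if the class is restricted to goods only or to chores only.

1. For sequences with at most $k$ types, $\ell\ge\lceil k/2\rceil$.
2. For integer values in $[-U,U]$, $\ell\ge(1/\pi^2-o(1))U^2$ as $U\to\infty$.
3. For $(2,\delta)$-separated sequences with $\delta\le1/2$, $\ell\ge1/(8\delta)$.

The first bound matches the cyclic rule of Choi et al. (2026) exactly. For fixed $n$, the other two match Theorems 4.1 and 3.5 up to polylogarithmic factors.

The cyclic rule divides every type evenly, so it also bounds the difference between any two bundles in any agent's valuation. For this stronger requirement, exponential dependence on $n$ is unavoidable.

**Proposition 5.3.** Suppose that an online rule maintains $|v_i(A_j)-v_i(A_h)|\le D$ for all $i,j,h\in N$ on every sequence with values in $\{1,2\}$. Then $D\ge2^{n-2}$.

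On the same sequences, Algorithm 1 keeps every envy at most $O(n^8\log^2n)$.

## 6 Conclusion

With integer values in $[-U,U]$, mixed manna can be allocated online and deterministically so that, at all times, envy is limited to a number of items polynomial in $n$ and $U$. For a fixed number of agents, the optimal number is $U^{2+o(1)}$. With $k$ arbitrary types, it is exactly $\lceil k/2\rceil$.

Our exponents and constants are large, and our lower bounds on envy do not grow with $n$. We leave open whether a five-point scale admits a guarantee independent of $n$. Another question is whether a bound polynomial in $n$ and $q$ is possible when each agent uses $q$ arbitrary real values, with no condition on range or separation.

## References

- M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts. Fairness in scheduling. *Journal of Algorithms*, 1998.
- G. Amanatidis, G. Giaconi, E. Markakis, and N. Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.
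- G. Amanatidis, A. Lolos, E. Markakis, and V. Turmel. Online fair division for personalized 2-value instances. *SAGT*, 2025.
- H. Aziz, I. Caragiannis, A. Igarashi, and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems*, 2022.
- I. Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A*, 1979.
- I. Bárány and J. Lim. Balancing games on unbounded sets. arXiv:2512.03273, 2025.
- G. Benadè, A. M. Kazachkov, A. D. Procaccia, and C.-A. Psomas. How to make envy vanish over time. *EC*, 2018.
- T. Chen. Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782, 2026.
- K.-W. Choi, M. Li, and N. Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033, 2026.
- B. Cookson, S. Ebadian, and N. Shah. Temporal fair division. *AAAI*, 2025.
- E. Elkind, A. Lam, M. Latifian, T. Y. Neoh, and N. Teh. Temporal fair division of indivisible items. *AAMAS*, 2025.
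- D. Halpern, A. Psomas, P. Verma, and D. Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- J. He, A. D. Procaccia, A. Psomas, and D. Zeng. Achieving a fairer future by changing the past. *IJCAI*, 2019.
- M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Transactions on Networking*, 2013.
- R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.
- T. Y. Neoh and N. Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.
- Y. Wang and T. Wei. Online fair allocations with binary valuations and beyond. 2026.

# APPENDIX

## A Omitted Proofs from Section 3

We use the inequalities $e^x\le1+x+x^2$ and $|e^x-1|\le2|x|$, both valid for $|x|\le1$.

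### A.1 Proof of Lemma 3.2

Fix a step, and let $F(T):=\sigma(\operatorname{out}(T)-\operatorname{in}(T))-\kappa\operatorname{cut}(T)$. We first show that $S$ maximizes $F$ over all subsets of $N$.

If $\sigma=-1$, then $P=N$ and $F(N)=F(\varnothing)=0$, so the claim holds. If $\sigma=1$, then $F=(1-\kappa)\operatorname{out}-(1+\kappa)\operatorname{in}$. Since $d$ vanishes outside $P$, replacing $T$ by $T\cap P$ cannot decrease $\operatorname{out}$ or increase $\operatorname{in}$. Moreover, $\operatorname{in}(P)=0$, so $F(P)\ge F(\varnothing)$. The claim follows.

In particular, $F(S)\ge0$, and hence $\Gamma\ge\kappa\operatorname{cut}(S)\ge0$. Complementing a set exchanges $\operatorname{out}$ and $\operatorname{in}$. Comparing $S$ with both $T$ and $N\setminus T$ therefore gives
$$|\operatorname{out}(T)-\operatorname{in}(T)|\le\Gamma+\kappa\operatorname{cut}(T)\qquad\text{for every }T\subseteq N.\tag{1}$$

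Let $y_{ij}:=u_{ij}+\alpha\beta g_{ij}$. Summing over ordered pairs of distinct agents, we have
$$\sum\lambda_{ij}u_{ij}=-\alpha\Gamma,\qquad \sum\lambda_{ij}|u_{ij}|=\alpha\operatorname{cut}(S)\le\frac{\alpha\Gamma}{\kappa},\qquad \sum\lambda_{ij}\alpha\beta g_{ij}\le\frac{\alpha\Gamma}4.$$
Thus $\sum\lambda_{ij}y_{ij}\le-\frac34\alpha\Gamma$ and $\sum\lambda_{ij}|y_{ij}|\le2\alpha\Gamma/\kappa$. Also, $|y_{ij}|\le2\alpha R\le4R$, so $\eta|y_{ij}|\le1$. Writing $\lambda'$ for the updated weights, we obtain
$$\sum\lambda'_{ij}-\sum\lambda_{ij}\le-\frac34\eta\alpha\Gamma+\eta^2\cdot4R\cdot\frac{2\alpha\Gamma}{\kappa}=\eta\alpha\Gamma\Big(\mu-\frac34\Big)\le0.$$
The total weight starts below $n^2$, so every weight stays below $n^2$. After $m$ steps, the weight of $(i,j)$ is $\exp\big(\eta(\sum_{t\le m}u^t_{ij}+\beta G^m_{ij})\big)$. Taking logarithms proves the lemma. ∎

For later use, the inequality $|\lambda'_{ij}-\lambda_{ij}|\le2\eta|y_{ij}|\lambda_{ij}$ and the bounds on $y$ give
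$$|\lambda'_{ij}-\lambda_{ij}|\le\frac{\mu\alpha}2\lambda_{ij}\quad\text{for all }i\ne j,\qquad\qquad \sum|\lambda'_{ij}-\lambda_{ij}|\le\frac{\mu\alpha\Gamma}{2R}.\tag{2}$$

### A.2 Proof of Lemma 3.3

Fix $i\ne j$, and omit the subscript $ij$ from $g$, $\hat g$, $\rho$, and $\theta$. For $s<t$, let $G(s,t):=\sum_{r=s}^{t-1}\alpha^rg^r$.

Suppose that $T$ contains exactly one of $i$ and $j$, and that $d\in[0,R]^n$ has $d_i\ge1$. Then $\operatorname{cut}(T)\ge\lambda_{ij}>0$. Define the *relative imbalance*
$$b(\lambda,d,T):=\frac{\operatorname{out}(T)-\operatorname{in}(T)}{\operatorname{cut}(T)}\in[-1,1].$$

**Lemma A.1.** For such $T$ and $d$, and for all steps $s<t$,
$$|b(\lambda^t,d,T)-b(\lambda^s,d,T)|\le\mu G(s,t).\tag{3}$$
Moreover, for every step $t$ with $i\in P^t$,
$$|b(\lambda^t,d^t,T)|\le\kappa+g^t.\tag{4}$$

*Proof.* Inequality (4) follows from (1), $\operatorname{cut}(T)\ge\lambda^t_{ij}$, and $|b|\le1$.

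For (3), consider one step. Write the relative imbalance as $M/Q$ before the step and $M'/Q'$ after it, where $Q$ and $Q'$ are the values of $\operatorname{cut}(T)$. Both $|M'-M|$ and $|Q'-Q|$ are at most the sum of $d_h|\lambda'_{hh'}-\lambda_{hh'}|$ over the pairs $(h,h')$ that cross $T$. By (2) and $Q\ge\lambda_{ij}$, this sum is at most
$$\frac{\mu\alpha}2\min\{Q,\Gamma\}\le\frac{\mu\alpha}2\,gQ.$$
Since
$$\frac{M'}{Q'}-\frac MQ=\frac{M'-M}Q+\frac{M'}{Q'}\cdot\frac{Q-Q'}Q,$$
the relative imbalance changes by at most $\mu\alpha g$. Summing over the steps proves (3). ∎

**Lemma A.2.** If $s<t$ and $j\in P^s\cap P^t$, then
$$|\rho^s-\rho^t|\le CY,\qquad\text{where }Y:=\hat g^s+\hat g^t+\mu G(s,t).$$

*Proof.* Both rates lie in $[0,R]$, and we may assume that they differ. Recall that $g\le\hat g+\kappa/R$ at every step.

*Case 1: one rate is zero.* Write $\{s,t\}=\{a,c\}$ with $\rho^a=0<\rho^c$. Let $T:=P^a$, which contains $j$ but not $i$.

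For $(\lambda^a,d^a)$ we have $\operatorname{in}(T)=0$, so (1) gives $\operatorname{out}(T)\le2\Gamma^a$. Since $d^a\ge1$ on $T$, the pairs leaving $T$ have total $\lambda^a$-weight at most $2\Gamma^a$. For $(\lambda^a,d^c)$, it follows that $\operatorname{out}(T)\le2R\Gamma^a$, while $\operatorname{cut}(T)\ge\lambda^a_{ij}$. Using $-b=1-2\operatorname{out}(T)/\operatorname{cut}(T)$, we get
$$|b(\lambda^a,d^c,T)|\ge1-4Rg^a.$$
(If $g^a=1$, this is trivial.) By (3) and (4), the left side is at most $\kappa+g^c+\mu G(s,t)$. Hence $1\le6\kappa+4RY$. Since $6\kappa\le1/8$, we have $Y\ge1/(5R)$, and so $CY\ge R\ge|\rho^s-\rho^t|$.

*Case 2: both rates are positive.* For $h\in P^s\cap P^t$, let $q_h:=d^t_h/d^s_h$. Then $q_i/q_j=\rho^t/\rho^s\ne1$. By separation, any two distinct numbers $q_h$ differ by a factor of at least $1+\delta$.

Sort the distinct numbers $q_h$ that lie between $q_i$ and $q_j$, inclusive. Choose consecutive ones $q^-<q^+$ with the largest ratio, and let $\tau:=\ln(q^+/q^-)$. Then
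$$\tau\ge\delta/2\qquad\text{and}\qquad n\tau\ge|\ln(\rho^t/\rho^s)|.$$
Let $T:=\{h\in N:d^t_h\ge q^+d^s_h\}$. This set contains exactly one of $i$ and $j$. Every $h\notin T$ has $d^s_h>0$ and satisfies $d^t_h\le q^-d^s_h$, because either $d^t_h=0$ or $q_h\le q^-$.

Use the weights $\lambda^t$ and the set $T$. Write $\operatorname{out},\operatorname{in},b$ for the quantities defined by $d^s$, and $\operatorname{out}',\operatorname{in}',b'$ for those defined by $d^t$. Then $\operatorname{out}'\ge q^+\operatorname{out}$ and $\operatorname{in}'\le q^-\operatorname{in}$. Hence $\operatorname{out}'\cdot\operatorname{in}\ge e^\tau\operatorname{out}\cdot\operatorname{in}'$, or equivalently,
$$(1+b')(1-b)\ge e^\tau(1+b)(1-b').$$
Let $B:=|b|+|b'|$. If $B\le1/2$, the left side is at most $e^B$ and the right side is at least $e^{\tau-2B}$, so $\tau\le3B$. Thus, in all cases,
$$B\ge\min\{1/2,\tau/3\}\ge\delta/6=8\kappa.$$
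On the other hand, (3) and (4) give
$$B\le2\kappa+g^s+g^t+\mu G(s,t)\le4\kappa+Y\le B/2+Y.$$
Therefore $B\le2Y$, and
$$|\rho^s-\rho^t|\le R\min\{1,|\ln(\rho^t/\rho^s)|\}\le R\min\{1,n\tau\}\le3nRB\le6nRY\le CY.\qquad∎$$

We now prove Lemma 3.3. Each update moves $\theta$ toward a rate in $[0,R]$ without passing it, so $\theta$ stays in $[0,R]$.

Divide the steps up to $m$ at which $\theta$ changes into maximal runs of moves in the same direction. Let $t_1<\dots<t_p$ be the last steps of these runs. The first run moves $\theta$ by at most $R$.

Suppose that run $r\ge2$ is upward. It starts from $\theta^{t_{r-1}}=\rho^{t_{r-1}}+C\hat g^{t_{r-1}}$, since the move at step $t_{r-1}$ was downward. It ends at $\theta^{t_r}=\rho^{t_r}-C\hat g^{t_r}$. By Lemma A.2, its total movement is at most $C\mu G(t_{r-1},t_r)$. Downward runs are symmetric. Summing over the runs gives the bound $R+C\mu G^m_{ij}$. ∎

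### A.3 Proof of Lemma 3.4

Only some counters change in a given step, and counters are never allowed to become negative. The following lemma handles both features.

**Lemma A.3.** Let $\nu>0$ and $0<\zeta\le1$. Consider $K$ counters $z_a$, all initially zero. In each step, there is a set $J$ of counters and there are numbers $(X_a)_{a\in J}$ with
$$\sum_{a\in J}e^{\nu(z_a+X_a)}\le(1-\zeta)\sum_{a\in J}e^{\nu z_a}.$$
Each counter in $J$ is replaced by $\max\{0,z_a+X_a\}$, and the others are unchanged. Then $e^{\nu z_a}\le H:=K(2/\zeta)^K$ for every counter at all times.

*Proof.* Let $\phi(I):=\sum_{a\in I}e^{\nu z_a}$ and $H_r:=H(1-(\zeta/2)^r)$. We prove by induction on the steps that $\phi(I)\le H_{|I|}$ for every set $I$ of counters. This is trivial for $I=\varnothing$. For nonempty $I$, it holds initially because $\phi(I)\le K\le H/2\le H_{|I|}$.

Consider a step and a set $I$ of size $r$. If $I\cap J=\varnothing$, then $\phi(I)$ is unchanged. Otherwise, $|I\setminus J|\le r-1$. Raising a negative counter to zero adds at most $1$ to its exponential. The new value of $\phi(I)$ is therefore at most
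$$\begin{aligned}\phi(I\setminus J)+(1-\zeta)\phi(J)+K&=(1-\zeta)\phi(I\cup J)+\zeta\phi(I\setminus J)+K\\&\le(1-\zeta)H+\zeta H_{r-1}+K\\&=H-2H(\zeta/2)^r+K.\end{aligned}$$
This is at most $H_r$ because $K\le H(\zeta/2)^r$. ∎

We apply the lemma to the $n^2$ counters of Algorithm 1. Fix a step. Let $\gamma_{jj}:=\mathbf 1[j\in S]\,d_j/R$, and let $\gamma_{ij}:=\hat g_{ij}$ for $i\ne j$. Let $J$ be the set of pairs with $\gamma_{ij}>0$. For these pairs, $\kappa/R\le\gamma_{ij}\le1$.

For the analysis only, draw $h\in S$ with probability $p_h:=\alpha(1-\varepsilon\sigma\chi_h)$. These probabilities sum to one and lie in $[\alpha/2,2\alpha]$. For $j\notin S$, we have $\xi_j=0$. For $j\in S$,
$$|\xi_j|\le2,\qquad \mathbb E[\xi_j]=-\varepsilon\alpha\sigma\chi_j,\qquad \mathbb E[\xi_j^2]=p_j-\alpha(2p_j-\alpha)\le2\alpha.$$
We have $X_{jj}=\chi_j\sigma\gamma_{jj}\xi_j$. For $i\ne j$ and $j\in S$, line 3 ensures that $|d_i-\theta_{ij}d_j|\le RC\hat g_{ij}$. Hence, for all $i\ne j$, we can write $X_{ij}=c_{ij}\xi_j-2\varepsilon\alpha\gamma_{ij}$ with $|c_{ij}|\le\gamma_{ij}$, taking $c_{ij}=0$ if $j\notin S$. Every counter therefore satisfies
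$$|X_{ij}|\le3\gamma_{ij},\qquad \mathbb E[X_{ij}]\le-\varepsilon\alpha\gamma_{ij},\qquad \mathbb E[X_{ij}^2]\le(4\alpha+8\varepsilon^2\alpha^2)\gamma_{ij}^2\le5\alpha\gamma_{ij}.$$
Outside $J$, we thus have $X_{ij}=0$ for every candidate. For $(i,j)\in J$,
$$\mathbb E[e^{\nu X_{ij}}]\le1-\nu\varepsilon\alpha\gamma_{ij}+5\nu^2\alpha\gamma_{ij}=1-\frac{\varepsilon^2\alpha\gamma_{ij}}{20}\le1-\zeta.$$
The recipient chosen in line 6 does at least as well as this random choice. The hypothesis of Lemma A.3 holds, and so $z_{ij}\le Z$ at all times.

It remains to show that $|w_j|\le R(z_{jj}+2)$, which gives $|w_j|\le L$. This holds initially. In one step, the new value $w'_j$ satisfies $\chi_jw'_j=|w_j|+RX_{jj}$. If this number is nonnegative, then by induction
$$|w'_j|\le R(z_{jj}+X_{jj}+2)\le R(z'_{jj}+2).$$
Otherwise, $|w'_j|\le R|X_{jj}|\le2R$. ∎

### A.4 Proof of Theorem 3.5

The rule uses no later item, and its allocation is admissible. Free items do not change truncated envy. Fix $i\ne j$. In step $t$, the truncated envy $\bar e_{ij}$ increases by $\sigma^td^t_i(\mathbf 1[h^t=j]-\mathbf 1[h^t=i])$, which equals
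$$u^t_{ij}\;+\;\sigma^t(d^t_i-\theta^t_{ij}d^t_j)\xi^t_j\;+\;\theta^t_{ij}(w^t_j-w^{t-1}_j)\;-\;(w^t_i-w^{t-1}_i).$$
We sum each of the four terms over $t\le m$, writing $G:=G^m_{ij}$.

By Lemma 3.2, the first sum is at most $2\eta^{-1}\ln n-\beta G$.

Line 7 and Lemma 3.4 give $\sum_tX^t_{ij}\le z^m_{ij}\le Z$. The second sum is therefore
$$RC\sum_t\big(X^t_{ij}+2\varepsilon\alpha^t\hat g^t_{ij}\big)\le RCZ+\frac\beta2G.$$

By summation by parts and Lemmas 3.3 and 3.4, the third sum is
$$\theta^m_{ij}w^m_j-\sum_t(\theta^t_{ij}-\theta^{t-1}_{ij})w^{t-1}_j\le RL+L(R+C\mu G)=2RL+\frac\beta2G.$$

The fourth sum is $-w^m_i\le L$. Adding these bounds gives
$$\bar e_{ij}\le E:=2\eta^{-1}\ln n+RCZ+3RL.$$

Let $\Lambda:=\log(nR/\delta)$. Since $1/\varepsilon=96n^3R^3$, we have
$$Z=O(n^5R^3\Lambda),\quad L=O(n^5R^4\Lambda),\quad 1/\mu=O(n^8R^6\Lambda),\quad 1/\eta=O(n^8R^7\Lambda/\delta).$$
Hence $\ell:=\lceil E\rceil$ has the stated order, and $e_{ij}\le\bar e_{ij}\le\ell$.

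Finally, suppose that $\bar e_{ij}>0$. Then $A_j$ contains an item with $\sigma(o)d_i(o)>0$, or $A_i$ contains an item with $\sigma(o)d_i(o)<0$. Definition 2.1 permits deleting this item, and doing so lowers $\bar e_{ij}$ by $d_i(o)\ge1$. After at most $\ell$ such deletions, $e_{ij}\le\bar e_{ij}\le0$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

The first bound is Theorem 3.5 with $R=U$ and $\delta=U^{-2}$.

For the second, assign to each item $o$ the vector $r(o)$ with $r_i(o):=\lfloor\log_2d_i(o)\rfloor$ for $i\in P(o)$ and $r_i(o):=0$ otherwise. This vector is known on arrival and takes at most $(1+\log_2U)^n$ values.

For each vector $r$, run a separate copy of Algorithm 1 on the items with $r(o)=r$, after dividing agent $i$'s values by $2^{r_i}$. This scaling preserves the quotient of any two exchange rates between the same agents. Each copy therefore receives a $(2,U^{-2})$-separated sequence. By Theorem 3.5, its allocation is always EF$\ell'$ with $\ell'=O(n^8U^2\log^2(nU))$, under both the scaled and the original values. Adding the guarantees of the copies proves the bound. ∎

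## C Omitted Proofs from Section 5

### C.1 Proof of Theorem 5.1

Let $\mathcal K\subseteq\mathbb Z^2$ be the set of pairs $(e_{12},e_{21})$ that the rule produces on finite sequences of the given types. It contains the origin, and both coordinates are at most $E$ throughout $\mathcal K$.

We claim that, for every $x\in\mathcal K$ and every type $r$, at least one of the points $x\pm(a_r,-b_r)$ lies in $\mathcal K$. Take a sequence that produces $x$ and append copies of type $r$. Suppose that no copy ever goes to agent 1 or 2. Then some third agent receives arbitrarily many copies. For goods, agent 1's envy toward that agent is unbounded; for chores, that agent's envy toward agent 1 is unbounded. Hence some copy goes to agent 1 or 2. Earlier copies leave $(e_{12},e_{21})$ unchanged, so the first such copy proves the claim.

For $p\in[0,1]$, let
$$f(p):=\sup_{x\in\mathcal K}\big(px_1+(1-p)x_2\big).$$
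Then $0\le f\le E$. As a finite-valued supremum of affine functions on a closed interval, $f$ is convex and continuous.

Let $p_r:=b_r/(a_r+b_r)$. These are distinct points of $(0,1)$. At $p_r$, the supremum is attained because $b_rx_1+a_rx_2$ is an integer bounded from above. Adding $\pm(a_r,-b_r)$ does not change this integer. By the claim, there are thus two maximizers whose slopes $x_1-x_2$ differ by $a_r+b_r$.

The slope of $f$ therefore jumps by at least $a_r+b_r$ at $p_r$. It follows that
$$f(p)-\sum_{r=1}^k\frac{a_r+b_r}2|p-p_r|$$
is convex. Applying convexity at $0$, $1/2$, and $1$ gives
$$2E\ge f(0)+f(1)-2f(1/2)\ge\sum_{r=1}^k(a_r+b_r)\min\{p_r,1-p_r\}=\sum_{r=1}^k\min\{a_r,b_r\}.\qquad∎$$

### C.2 Proof of Corollary 5.2

We describe goods; for chores, negate all values. If all values have magnitude at most $V$, then EF$\ell$ implies that every envy is at most $\ell V$. We apply Theorem 5.1 with $E=\ell V$.

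**Few types.** For $r\in[k]$, let agent 2 value type $r$ at $k^2+r$, and let every other agent value it at $k^2$. Then
$$\ell\ge\frac{k^3}{2(k^2+k)}>\frac{k-1}2.$$
Since $\ell$ is an integer, $\ell\ge\lceil k/2\rceil$.

**Integer values.** Take one type for each coprime pair $(a,b)\in[U]^2$. Agents 1 and 2 value it at $a$ and $b$, and all other agents value it at $1$. Let $\varphi$ be Euler's function. For $c\ge2$, the positive integers below $c$ and coprime to $c$ sum to $c\varphi(c)/2$. Grouping the pairs by their maximum gives
$$\sum_{(a,b)}\min\{a,b\}=\sum_{c=1}^Uc\varphi(c)=\Big(\frac2{\pi^2}+o(1)\Big)U^3.$$
The last equality follows by partial summation from the classical estimate $\sum_{c\le U}\varphi(c)\sim3U^2/\pi^2$. Dividing by $2U$ gives the bound.

**Separated rates.** Let $M:=\lfloor1/(2\delta)\rfloor\ge1$. For each $b\in\{M,\dots,2M\}$, take a type that agent 2 values at $b$ and every other agent values at $M$. After all values are divided by $M$, every sequence of these types is $(2,\delta)$-separated. Since scaling preserves EF$\ell$, we get $2M\ell\ge M(M+1)/2$. Hence $\ell\ge(M+1)/4\ge1/(8\delta)$. ∎

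### C.3 Proof of Proposition 5.3

Let $\mathcal K$ be the set of vectors $(v_i(A_1)-v_i(A_2))_{i\in N}$ that the rule produces. It is a nonempty finite subset of $\mathbb Z^n\cap[-D,D]^n$. As in the proof of Theorem 5.1, for every $x\in\mathcal K$ and every $d\in\{1,2\}^n$, at least one of $x\pm d$ lies in $\mathcal K$.

Let $\psi(x):=\sum_{i=2}^n2^ix_i$, and for $p\in\mathbb R$ let $f(p):=\max_{x\in\mathcal K}(px_1-\psi(x))$. This function is convex, and its slopes lie in $[-D,D]$.

Consider a type $d$ with $d_1=1$. At $p=\psi(d)$, adding $\pm d$ to $x$ does not change $px_1-\psi(x)$. Hence there are two maximizers whose first coordinates differ by $1$, and the slope of $f$ jumps by at least $1$ there. The $2^{n-1}$ types with $d_1=1$ give distinct points $\psi(d)$. Therefore $2D\ge2^{n-1}$. ∎
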